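\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{How Much Overlap Does Connected $k$-Median Clustering Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{connected $k$-median} problem, every cluster must induce a connected subgraph of a given $n$-vertex graph. With disjoint clusters the problem is NP-hard to approximate within $n^{1-\delta}$. Recent algorithms avoid this barrier by letting clusters overlap, with no bound on the overlap. We ask how much overlap an efficient algorithm needs in order to compete with the best partition.

The answer is $\Theta(\log n)$ clusters per vertex. We give a randomized polynomial-time algorithm that opens at most $k$ centers, places every vertex in $O(\log n)$ clusters, and pays $O(\log n)$ times the cost of the best partition. Both logarithms are optimal. In particular, if the overlap is limited to a small multiple of $\log n$, then even an $n^{1-\delta}$-approximation is NP-hard. We also show that the best ratio achievable with $n^{\tau}$ repeated memberships in total is $\widetilde\Theta(n^{1-\tau})$, and that sharing any fixed fraction of the vertices suffices for a polylogarithmic ratio.
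\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ centers in a metric space $(V,d)$ that minimize the total distance from the points to their centers. In its \emph{connected} variant we are also given a graph $G$ on $V$, unrelated to $d$, and each cluster has to be connected in $G$. The graph may record which districts share a border, or which members of a social network know each other.

The problem has been studied in two models. If the clusters must be disjoint, Eube, Luo, Reineccius, R\"oglin and Schmidt~\cite{ELRRS} rule out an $n^{1-\delta}$-approximation. If they may overlap, the same authors obtain the ratio $O(k\log n)$ when the centers are given (the \emph{assignment version}) and $O(k^2\log n)$ when they must be chosen (the \emph{general version}). Chatterjee, Rezvan and Vakilian~\cite{CRV} use a configuration LP to obtain the ratio $O(\log^2 n)$, opening $O(k\log n)$ centers in the general version.

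These guarantees allow a vertex to lie in every cluster. A user who wanted a partition, and accepted overlap only to make the problem tractable, may therefore receive something very far from one. This suggests a question that does not seem to have been considered: \emph{how much overlap is needed to escape the hardness of the disjoint model?}

\subparagraph{Our contributions.}
We answer this question for two measures. The \emph{overlap} of a clustering is the largest number of clusters containing one vertex. Its \emph{excess} is the sum of the cluster sizes minus $n$.

\begin{itemize}
\item \textbf{Logarithmic overlap suffices.} In both versions we obtain overlap $O(\log n)$ at $O(\log n)$ times the cost of the best partition, with no additional centers. More generally, overlap $O(b\log n)$ suffices to come within $O(\log n)$ of the best clustering of overlap $b$. The case $b=k$ is the unrestricted model, so the cost and center guarantees also improve on those of~\cite{ELRRS,CRV}.
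\item \textbf{Logarithmic overlap is necessary.} The $n^{1-\delta}$ hardness of the disjoint model persists up to overlap $\Omega(\delta\log n)$. The best ratio thus falls from nearly linear to logarithmic while the permitted overlap grows by a constant factor.
\item \textbf{Few vertices need to be shared.} In the general version we can also keep the excess at most $t$, with ratio $O((n/t)\log n\log k)$. For $t=n^\tau$ we prove a lower bound of $\Omega(n/t)$.
\end{itemize}

\subsection{Technical Overview}

A \emph{configuration} is a connected set together with a center in it. The framework of~\cite{CRV} loses one logarithm in computing a fractional cover by configurations. It loses a second by sampling that cover at rate $\Theta(\log n)$, so that no vertex is missed. Both losses would also appear in the overlap. We therefore sample at a \emph{constant} rate, which may leave most vertices uncovered.

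To serve these vertices, we first build a forest of pointers. Each vertex has a radius, proportional to its fractional connection cost. Apart from certain \emph{leaders}, each vertex points to a nearby vertex of no larger radius. The pointers are realized in $G$ by connected sets called \emph{links}, which we buy greedily. All links together exceed the cost and the load of the LP by only one logarithmic factor.

A vertex now follows its pointers until it meets a suitable sampled configuration or a leader. Its chain may be long, and nearby vertices on it may be covered in a highly correlated way. However, vertices that are far apart in the metric rely on different centers. Each time the chain moves a few radii farther from its start, it has a fresh chance of stopping. Its expected displacement is therefore a constant number of radii. As a result, the two logarithms add instead of multiplying.

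In the general version this procedure may create more than $k$ clusters. We show that the surplus is bounded by the LP mass that the leaders share with one another, and we use that mass to buy further links and close clusters. Finally, we reduce the excess by merging clusters with nearby centers.

\subsection{Related Work}

\subparagraph{Connected clustering.}
The closest works are~\cite{ELRRS,CRV}. We use the cut relaxation of the former and the configurations of the latter. Logarithmic hardness of the cost goes back to Gupta, Pancholi and Sabharwal~\cite{GPS}; see also~\cite{ELRRS}, which gives an $O(n\log^2k)$-approximation for disjoint clusters. For connected $k$-center, Drexler et al.~\cite{DEL} make overlapping clusters disjoint by grouping nearby centers. Section~\ref{sec:excess} is in the same spirit.

\subparagraph{Network design and rounding.}
Our links are the spiders of Klein and Ravi~\cite{KR}. We compare them with the LP by the disk argument of~\cite{GMNS,BHL}, and control their load by exponential lengths as in~\cite{AAFPW}. The passage from a prize-collecting algorithm to a distribution over connected sets follows~\cite{MR,CV}. The use of radii, and the closing of an independent set of clusters, are modeled on the $k$-median rounding of Charikar, Guha, Tardos and Shmoys~\cite{CGTS}. Our overlap lower bound is related to the logarithmic hardness of domatic partition~\cite{FHKS} and of packing vertex-disjoint Steiner trees~\cite{CS}.

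\section{Preliminaries and Problem Statement}

\subparagraph{Problem Statement.}
The input is a metric $d$ on a set $V$ of $n$ vertices, a connected graph $G$ on $V$, and positive integers $k$ and $b$. Let $\mathcal T_c$ be the family of vertex sets that contain $c$ and are connected in $G$. A \emph{clustering} consists of a set $C$ of at most $k$ centers and sets $S_c\in\mathcal T_c$, $c\in C$, whose union is $V$. In the assignment version $C$ is part of the input. We define
\[
\text{cost}=\sum_{c\in C}\sum_{v\in S_c}d(v,c),\qquad
\text{overlap}=\max_{v\in V}|\{c: v\in S_c\}|,\qquad
\text{excess}=\sum_{c\in C}|S_c|-n .
\]
Let $\OPT_b$ be the least cost of a clustering of overlap at most $b$. Thus $\OPT_1$ is the optimum of the disjoint model and $\OPT_k$ is that of the overlapping model. For a function $f$ on $V$ we write $f(T)=\sum_{v\in T}f(v)$.

\begin{remark}\label{rem:merge}
We assume $2\le k<n$, as the other cases are trivial. We let intermediate solutions contain several clusters with the same center. Replacing them by their union preserves connectivity and increases neither cost nor overlap.
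\end{remark}

\subparagraph{Our Results.}
The algorithms below are randomized, run in polynomial time, and succeed with high probability.

\begin{theorem}\label{thm:assign}
In the assignment version, one can compute a clustering of overlap $O(b\log n)$ and cost $O(\log n)\cdot\OPT_b$.
\end{theorem}

\begin{theorem}\label{thm:general}
In the general version, one can compute a clustering with at most $k$ centers, overlap $O(b\log n)$ and cost $O(\log n)\cdot\OPT_b$.
\end{theorem}

\begin{theorem}\label{thm:excess}
In the general version, given $1\le t\le n$, one can compute a clustering with at most $k$ centers, overlap $O(b\log n)$, excess at most $t$ and cost $O((n/t)\log n\log k)\cdot\OPT_b$.
\end{theorem}

The corresponding lower bounds hold in both versions. They apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{theorem}\label{thm:hard}
There is a constant $\gamma>0$ such that, for all fixed $\delta,\tau\in(0,1)$, each of the following is NP-hard to find:
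\begin{enumerate}
\item[(a)] a clustering of overlap at most $\gamma\delta\ln n$ and cost at most $n^{1-\delta}\cdot\OPT_1$;
\item[(b)] a clustering of any overlap and cost at most $\gamma\ln n\cdot\OPT_1$;
\item[(c)] a clustering of excess at most $n^\tau$ and cost at most $\gamma n^{1-\tau}\cdot\OPT_1$.
\end{enumerate}
\end{theorem}

\section{Assignment Version}

This section proves Theorem~\ref{thm:assign}. Sections~\ref{sec:lp}--\ref{sec:round} apply to both versions and are used again in Section~\ref{sec:general}.

\subsection{An LP with Load Constraints}\label{sec:lp}

Let $x_{v,c}\in[0,1]$ represent the membership of $v$ in the cluster of $c$. A \emph{$(v,c)$-cut} is a vertex set that meets every $v$--$c$ path; it may contain $v$ or $c$. For a budget $B$, consider the system
\begin{align}
&\textstyle\sum_{v,c}d(v,c)\,x_{v,c}\le B,\qquad x_{v,c}=0\text{ whenever }d(v,c)>B,\label{lp:cost}\\
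&\textstyle 1\le\sum_c x_{v,c}\le b\quad\text{for all }v,\qquad \sum_c x_{c,c}\le k,\label{lp:load}\\
&\textstyle\sum_{w\in Z}x_{w,c}\ge x_{v,c}\quad\text{for all $v,c$ and all $(v,c)$-cuts $Z$}.\label{lp:cut}
\end{align}
The cut $\{c\}$ gives $x_{v,c}\le x_{c,c}$. In the assignment version we also fix $x_{c,c}=1$ for $c\in C$ and $x_{c,c}=0$ otherwise.

\begin{lemma}\label{lem:lp}
For some $\beta=O(\log n)$, one can compute in polynomial time a budget $0<B\le2\OPT_b$, a solution $x$ of \eqref{lp:cost}--\eqref{lp:cut}, and weights $y_{T,c}\ge0$ $(T\in\mathcal T_c)$ of polynomial support, such that for all $v$ and $c$,
\[
\sum_T y_{T,c}=x_{c,c},\qquad x_{v,c}\le\sum_{T\ni v}y_{T,c}\le\beta x_{v,c}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lp}. Fix $B$, $x$ and $y$ from now on.

For each $v$, choose $0\le z_{v,c}\le x_{v,c}$ with $\sum_c z_{v,c}=1$ so as to minimize $\sum_c z_{v,c}d(v,c)$. The \emph{radius} of $v$ is $r_v=48\sum_c z_{v,c}d(v,c)$, and $c$ is \emph{near} $v$ if $d(v,c)\le r_v$. One possible choice of $z$ is $x_{v,c}/\sum_{c'}x_{v,c'}$. This observation and Markov's inequality give, respectively,
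\begin{equation}\label{eq:radii}
\sum_v r_v\le\sum_{v,c}x_{v,c}\,r_v\le48B,\qquad \sum_{c\text{ not near }v}z_{v,c}\le\frac1{48}.
\end{equation}
Let $<$ be a total order of $V$ by nondecreasing radius. Put $\kappa_c(v)=\max\{d(v,c),r_v\}$, and let $\prec_c$ order $V$ by $\kappa_c$, with ties broken by $<$. Note that $\sum_{v,c}x_{v,c}\kappa_c(v)\le49B$.

\begin{definition}
For $v\in A\subseteq V$, the mass that $v$ \emph{shares within $A$} at $c$ is
\[
s^A_{v,c}=\min\Bigl\{z_{v,c},\ \max_{u\in A,\ u\prec_c v}z_{u,c}\Bigr\},
\]
where an empty maximum is $0$. A vertex $v$ is a \emph{leader} if $\sum_{c\text{ near }v}s^V_{v,c}<1/48$, and a \emph{follower} otherwise. The set of leaders is $L$.
\end{definition}

\begin{lemma}\label{lem:facts}
Let $v\in A\subseteq V$ and $c\in V$.
\begin{enumerate}
\item[(i)] If $c$ is near $v$ and $u\prec_c v$, then $u<v$ and $d(u,v)\le2r_v$.
\item[(ii)] $\sum_{u\in A}s^A_{u,c}=\sum_{u\in A}z_{u,c}-\max_{u\in A}z_{u,c}$.
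\item[(iii)] If $s^A_{v,c}>0$, then the vertex capacities $x_{\cdot,c}$ admit a flow of value $s^A_{v,c}$ from $v$ to some $u\in A$ with $u\prec_c v$. The capacities apply to the endpoints as well.
\item[(iv)] If $v$ is a leader, then $\sum_{c'} s^A_{v,c'}\le1/24$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\kappa_c(u)\le\kappa_c(v)=r_v$, so $d(u,c)\le r_v$ and $r_u\le r_v$. If $r_u=r_v$, then $\kappa_c(u)=\kappa_c(v)$ and the tie was broken by $<$.

(ii) Scan $A$ in the order $\prec_c$. At $u$, the running maximum of $z_{\cdot,c}$ increases by $z_{u,c}-s^A_{u,c}$.

(iii) Let $u$ attain the maximum in the definition. A $(v,u)$-cut is a $(v,c)$-cut or a $(u,c)$-cut, so its capacity is at least $\min\{x_{v,c},x_{u,c}\}\ge s^A_{v,c}$. Apply the max-flow min-cut theorem.

(iv) Use $s^A_{v,c'}\le s^V_{v,c'}\le z_{v,c'}$ and \eqref{eq:radii}.
\end{proof}

By (i), the first vertex in the order $<$ is a leader, and every follower has positive radius.

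\subsection{Links and Pointers}

\begin{definition}
A \emph{link} $(c,T,h,F)$ consists of a vertex $c$, a connected set $T$, a \emph{head} $h\in T$, and a nonempty set $F\subseteq T$ of \emph{feet}, such that $h\prec_c v$ for all $v\in F$. The set $T$ need not contain $c$.
\end{definition}

\begin{lemma}\label{lem:link}
Let $0\le s_{v,c}\le s^A_{v,c}$ $(v\in A,\ c\in V)$ be demands of total value $D>0$. Let $\ell_c(w)>0$ be lengths with $\sum_{w,c}\ell_c(w)x_{w,c}\le2$. In polynomial time one can find a link with $h\in A$, with $F\subseteq\{v\in A:s_{v,c}>0\}$, and with $\ell_c(T)\le8|F|/D$.

Given $1\le j<|F|$, one can instead find a \emph{truncated} link. It has exactly $j$ feet and the same properties, except that the length bound reads $\ell_c(T\setminus\{w_0\})\le8j/D$ for a vertex $w_0$ with $x_{w_0,c}>0$.
\end{lemma}

\begin{proof}
Put $\theta=4/D$. Suppose that, for some $s_{v,c}>0$, a path of $\ell_c$-length at most $\theta$ joins $v$ to a vertex $u\in A$ with $u\prec_c v$. Then this path, with head $u$ and foot $v$, is the required link. Assume that no such path exists.

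Let $\mathrm{dist}_c(v,w)$ be the least $\ell_c$-length of a $v$--$w$ path, not counting $w$. When $s_{v,c}>0$, define
\[
g_{v,c}(w)=\min\{\theta,\ \mathrm{dist}_c(v,w)+\ell_c(w)\}-\min\{\theta,\ \mathrm{dist}_c(v,w)\},
\]
and otherwise put $g_{v,c}=0$. Then $0\le g_{v,c}(w)\le\ell_c(w)$. If $w'$ follows $w$ on a path, then $\mathrm{dist}_c(v,w')\le\mathrm{dist}_c(v,w)+\ell_c(w)$. By telescoping and our assumption, $g_{v,c}$ sums to at least $\theta$ along every path of the flow in Lemma~\ref{lem:facts}(iii). Hence
\[
\sum_{w,c}x_{w,c}\sum_v g_{v,c}(w)\ \ge\ \theta D=4\ >\ \sum_{w,c}x_{w,c}\,\ell_c(w).
\]
So there are $w_0$ and $c$ with $x_{w_0,c}>0$ and $\sum_v g_{v,c}(w_0)>\ell_c(w_0)$. The set $J=\{v:g_{v,c}(w_0)>0\}$ has at least two elements, and each $v\in J$ satisfies $\mathrm{dist}_c(v,w_0)+g_{v,c}(w_0)\le\theta$.

Let $T$ be the union of shortest paths from the vertices of $J$ to $w_0$. Let $h$ be the $\prec_c$-first element of $J$, and let $F=J\setminus\{h\}$. Then
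\[
\ell_c(T)\le\ell_c(w_0)+\sum_{v\in J}\mathrm{dist}_c(v,w_0)\le\theta|J|\le2\theta|F|.
\]
For the truncated link, use only $j+1$ elements of $J$. Then $\ell_c(T\setminus\{w_0\})\le\theta(j+1)\le2\theta j$.
\end{proof}

We choose the lengths so as to control cost and load together. Suppose that we are given \emph{prices} $\lambda_c(w)\ge0$ and a number $\Lambda>0$ with $\sum_{w,c}\lambda_c(w)x_{w,c}\le\Lambda$. We buy links one at a time. If $w$ lies in $n_w$ of the links bought so far, we put $\psi_w=(1+1/b)^{n_w}$ and $\Psi=\sum_w\psi_w$, and obtain the next link from Lemma~\ref{lem:link} with
\[
\ell_c(w)=\frac{\lambda_c(w)}{\Lambda}+\frac{\psi_w}{b\Psi}.
\]
By \eqref{lp:load}, these lengths satisfy the hypothesis of that lemma.

\begin{lemma}\label{lem:buy}
Suppose that untruncated links $(c_i,T_i,h_i,F_i)$ are bought in this way, the $i$-th for demands of total value $D_i$. Let $\sigma=\sum_i8|F_i|/D_i$. Then $\sum_i\lambda_{c_i}(T_i)\le\sigma\Lambda$, and every vertex lies in at most $2b(\ln n+\sigma)$ of the sets $T_i$.
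\end{lemma}

\begin{proof}
The lengths of the links, each taken at the time of purchase, sum to at most $\sigma$. This gives the first claim. Buying $T_i$ increases $\Psi$ by $\psi(T_i)/b\le\Psi\,\ell_{c_i}(T_i)$. Initially $\Psi=n$, so at the end $(1+1/b)^{n_w}\le ne^{\sigma}$. Finally, $\ln(1+1/b)\ge1/(2b)$.
\end{proof}

\begin{lemma}\label{lem:pointers}
One can compute in polynomial time a family of links with the following properties.
\begin{enumerate}
\item[(i)] Each follower $v$ is a foot of exactly one link. Its head $p(v)$ satisfies $p(v)<v$ and $d(v,p(v))\le2r_v$.
\item[(ii)] $\sum_{(c,T,h,F)}\sum_{w\in T}\bigl(d(w,h)+r_h\bigr)=O(B\log n)$.
\item[(iii)] Every vertex lies in $O(b\log n)$ links.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A=V$, $\lambda_c=\kappa_c$ and $\Lambda=49B$. Let $U$ be the set of followers that are not yet feet. While $U\ne\emptyset$, buy a link for the demands $s_{v,c}=s^V_{v,c}$ with $v\in U$ and $c$ near $v$, all other demands being zero. Their total is at least $|U|/48$. Each purchase removes its feet from $U$, so $\sigma\le384(1+\ln n)$. Lemma~\ref{lem:buy} gives (iii) and $\sum\kappa_c(T)=O(B\log n)$.

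Now replace the head of each link by the $\prec_c$-first vertex of its whole set $T$. The new head still precedes all feet, so Lemma~\ref{lem:facts}(i) gives (i). Every $w\in T$ now has $\kappa_c(h)\le\kappa_c(w)$. Hence $d(w,h)+r_h\le3\kappa_c(w)$, which gives (ii).
\end{proof}

The \emph{chain} of $v$ is the sequence $v,p(v),p(p(v)),\dots$. It ends at a leader, and the radii along it do not increase. The chains are fixed before any random choice is made.

\subsection{Sampling the Configurations}\label{sec:round}

\subparagraph{Step 1: Groups.}
For each $c$, let $u(c)$ be a leader that maximizes $z_{u,c}$. By Lemma~\ref{lem:lp}, the configurations $(T,c)$ with $u(c)\in T$ have total weight at least $z_{u(c),c}$. Place exactly this much of their weight in the \emph{group of $u(c)$}, splitting one configuration into two copies if necessary. Each remaining configuration is \emph{free} and forms a group by itself. Every group has weight at most $1$. The free configurations have total weight at most
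\[
\nu=k-\sum_c\max_{u\in L}z_{u,c}.
\]

\subparagraph{Step 2: Sampling.}
Independently, each group selects at most one of its configurations, choosing each with probability equal to $1/20$ of its weight. Every selected $(T,c)$ starts a cluster with vertex set $T$ and center $c$. A leader $u$ whose group selects nothing is \emph{idle}, and starts the cluster $\{u\}$ with center $u$. If $N$ free configurations are selected, there are $|L|+N$ clusters.

\subparagraph{Step 3: Homes.}
The \emph{home} of a leader is the cluster started by it or by its group. A configuration $(T,c)$ \emph{catches} a follower $v$ if $v\in T$ and $c$ is near $v$. If a selected configuration catches $v$, we say that $v$ is \emph{caught}, and its home is the cluster of one such configuration. Otherwise its home is the home of $p(v)$. Finally, add the set $T$ of each link to the home of its head.

\medskip
Every vertex lies in its home and is connected to the center within it. This is immediate for leaders and caught followers. For any other $v$, it follows by induction along $<$, because the link containing $v$ and $p(v)$ was added to their common home. Each link is attached to its cluster through its head. The clusters are therefore connected and cover $V$.

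Let $e_v$ be the distance from $v$ to the center of its home. The next lemma is the key estimate, and it does not depend on the length of the chain.

\begin{lemma}\label{lem:drift}
For every vertex $v$, we have $\mathbb E[e_v]=O(r_v)$.
\end{lemma}

\begin{proof}
The group of a leader $u$ has weight at most $z_{u,c}$ on center $c$. Hence $\mathbb E[e_u]\le\sum_c z_{u,c}d(u,c)\le r_u$.

Let $v$ be a follower whose chain ends at $u$. Let $v^*$ be the first caught follower on the chain, or $u$ if there is none. The vertices $v$ and $v^*$ have the same home. If $v^*$ is caught, then $e_{v^*}\le r_{v^*}\le r_v$. In either case,
\[
e_v\le d(v,v^*)+r_v+e_u.
\]
Since $r_u\le r_v$, it remains to bound $\mathbb E[d(v,v^*)]$.

For $i\ge0$, let $w_i$ be the first vertex of the chain at distance at least $5ir_v$ from $v$, if there is one. These vertices are not random. Each step of the chain has length at most $2r_v$, so $d(v,w_i)<(5i+2)r_v$. The $w_i$ are therefore more than $3r_v$ apart. Their radii are at most $r_v$, so no configuration catches two of them. If $w_i$ is a follower, the configurations that catch it have total weight at least $47/48$, by Lemma~\ref{lem:lp} and \eqref{eq:radii}.

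If $d(v,v^*)\ge5ir_v$, then $w_0,\dots,w_{i-1}$ exist, are followers, and are not caught. A fixed family of configurations, of total weight at least $i/2$, then has no selected member. If $Y_g$ is the weight of this family in group $g$, that event has probability
\[
\prod_g(1-Y_g/20)\le e^{-i/40}.
\]
Thus $\mathbb E[d(v,v^*)]\le5r_v\sum_{i\ge0}e^{-i/40}=O(r_v)$.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $17/20$, the clusters have cost $O(B\log n)$ and overlap $O(b\log n)$, and $\sum_{w,c}x_{w,c}\,e_w=O(B)$.
\end{lemma}

\begin{proof}
The selected configurations have expected cost at most $\beta B$. A link adds at most $\sum_{w\in T}(d(w,h)+e_h)$. By Lemmas~\ref{lem:pointers}(ii) and~\ref{lem:drift}, the expected total cost is $O(B\log n)$. By Lemma~\ref{lem:drift} and \eqref{eq:radii}, the expectation of $\sum x_{w,c}e_w$ is $O(B)$. Each of these two quantities exceeds $20$ times its expectation with probability at most $1/20$.

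The number of selected configurations containing a given vertex is a sum of independent indicators, one per group, with mean at most $\beta b$. By a Chernoff bound, it exceeds $6\beta b+\log_2(20n)$ with probability at most $1/(20n)$. The links and the idle leaders contribute $O(b\log n)$ further memberships per vertex. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assign}}

\begin{proof}
For $c\in C$ we have $z_{c,c}=1$ and $r_c=0$. So $c$ is the first vertex of $\prec_c$ and is the only vertex near $c$, which makes $c$ a leader. For $v\notin C$ we have $s^V_{v,c}=z_{v,c}$ for all $c$, so $v$ is a follower by \eqref{eq:radii}. Thus $L=C$, and all configurations with center $c$ belong to the group of $c$. The procedure therefore produces exactly one cluster centered at each $c\in C$, and no others. The bounds of Lemma~\ref{lem:good} can be checked, and with high probability they hold in one of $O(\log n)$ independent runs. Since $B\le2\OPT_b$, the theorem follows.
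\end{proof}

\section{General Version}\label{sec:general}

To prove Theorem~\ref{thm:general}, we run the same procedure and then remove the surplus of $q=|L|+N-k$ clusters. Let $I$ be the set of idle leaders.

\subsection{Bounding the Surplus}

\begin{lemma}\label{lem:surplus}
With probability at least $3/4$, we have $\sum_{u\in I}\sum_c s^I_{u,c}\ge q/2$.
\end{lemma}

\begin{proof}
Call the left side $\mu'$, and let $\mu=\sum_{u\in L}\sum_c s^L_{u,c}\ge\mu'$. Lemma~\ref{lem:facts}(ii) gives $\mu=|L|-k+\nu$. Since $\mathbb E[N]\le\nu/20$, with probability at least $19/20$ we have $N\le\nu$, and hence $q\le\mu$.

A positive term $s^L_{u,c}$ appears unchanged in $\mu'$ if both $u$ and a fixed leader attaining the maximum in its definition are idle. Each leader is idle with probability at least $19/20$, so $\mathbb E[\mu-\mu']\le\mu/10$. By Markov's inequality, $\mu'\ge\mu/2$ with probability at least $4/5$.
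\end{proof}

\subsection{Closing Clusters}

\begin{lemma}\label{lem:close}
Suppose that $q>0$ and that the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:surplus} hold. In polynomial time one can reduce the number of clusters by $q$, while increasing the cost by $O(B\log n)$ and the overlap by $O(b\log n)$.
\end{lemma}

\begin{proof}
The cluster of an idle leader $u$ has center $u$, so $e_u=0$. If this cluster is the home of $w$, then the chain of $w$ ends at $u$, and therefore
\begin{equation}\label{eq:idle}
r_u\le r_w,\qquad e_w=d(w,u).
\end{equation}

\emph{Step 1: Discarding expensive moves.}
Let $M_u$ be the size of the cluster of $u\in I$. This cluster consists of $u$ and the links whose heads have their home there. By \eqref{eq:idle}, \eqref{eq:radii} and Lemma~\ref{lem:pointers}(ii),
\[
\sum_{u\in I}M_ur_u\ \le\ \Phi:=48B+\sum_{(c,T,h,F)}|T|\,r_h=O(B\log n).
\]
Since $\sum_c z_{u,c}\kappa_c(u)\le2r_u$, we obtain $\sum_{u\in I}\sum_c s^I_{u,c}M_u\kappa_c(u)\le2\Phi$. Put $s_{u,c}=s^I_{u,c}$ if
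\begin{equation}\label{eq:cheap}
M_u\kappa_c(u)\le8\Phi/q,
\end{equation}
and $s_{u,c}=0$ otherwise. This discards demand at most $q/4$, so at least $q/4$ remains.

\emph{Step 2: Buying links.}
Use $A=I$ and the prices $\lambda_c(w)=\kappa_c(w)+e_w$. By Lemma~\ref{lem:good} we may take $\Lambda=O(B)$. Start a new sequence of purchases, and after each purchase set all demands of its feet to zero. Stop when there are exactly $3q$ feet, truncating the last link if necessary. By Lemma~\ref{lem:facts}(iv), the remaining demand is always at least $q/4-3q/24=q/8$, so the process does not get stuck.

The untruncated links have $\sigma\le192$. By Lemma~\ref{lem:buy}, their total price is $O(B)$, and each vertex lies in $O(b\log n)$ of them. A truncated link adds at most one to this count. It satisfies $\lambda_c(T\setminus\{w_0\})\le192\Lambda$, and $d(w_0,c)\le B$ by \eqref{lp:cost}.

\emph{Step 3: Choosing targets.}
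For each new link $(c,T,h,F)$ we choose a \emph{target} cluster. It meets $T$, it is not the cluster of any $u\in F$, and its center $a$ satisfies
\begin{equation}\label{eq:target}
d(c,a)\le\min_{w\in T}\lambda_c(w).
\end{equation}
Let $w$ attain this minimum. If the home of $w$ is not the cluster of any $u\in F$, take it as the target; then $d(c,a)\le d(c,w)+e_w\le\lambda_c(w)$. Otherwise the home of $w$ is the cluster of some $u\in F$, and \eqref{eq:idle} gives $\kappa_c(u)\le\kappa_c(w)+e_w$. In this case take the cluster of the idle leader $h$. Its center satisfies $d(c,h)\le\kappa_c(h)\le\kappa_c(u)\le\lambda_c(w)$.

\emph{Step 4: Merging.}
Join two feet $u,u'$ by an edge if the target of the link of $u$ is the cluster of $u'$. There are no loops, and each foot creates at most one edge. Every subgraph therefore has a vertex of degree at most two, so we can $3$-color the graph greedily and find an independent set of $q$ feet.

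For each of these feet, merge its cluster and the set $T$ of its link into the target, keeping the center of the target. By independence, no target that is used is itself closed. The merged clusters are connected, because $T$ is connected and meets both clusters. Exactly $q$ clusters disappear. Each new link is added to at most one cluster, so the overlap grows by $O(b\log n)$.

\emph{Cost.}
For a foot $u$, \eqref{eq:target} gives $d(u,a)\le d(u,c)+\lambda_c(u)\le2\kappa_c(u)$. By \eqref{eq:cheap}, moving the $q$ closed clusters costs at most $16\Phi$. Again by \eqref{eq:target}, a vertex $w$ of a new link pays $d(w,a)\le2\lambda_c(w)$. For the exceptional vertex of a truncated link we instead use $d(w_0,a)\le B+\lambda_c(T\setminus\{w_0\})$, which holds because $|T|\ge2$. The new links thus cost $O(B)$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
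The conclusions of Lemmas~\ref{lem:good} and~\ref{lem:surplus} can be checked, and they hold together with probability at least $3/5$. With high probability they hold in one of $O(\log n)$ independent runs. If $q>0$ in that run, apply Lemma~\ref{lem:close}. After merging as in Remark~\ref{rem:merge}, we have at most $k$ centers, overlap $O(b\log n)$, and cost $O(B\log n)=O(\log n)\cdot\OPT_b$.
\end{proof}

\section{Reducing the Excess}\label{sec:excess}

We use the following random partition~\cite{Bartal,CKR}. Given a metric on at most $k$ points and $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ that separates any two points $c,c'$ with probability at most $\alpha\,d(c,c')/\Delta$, where $\alpha=O(\log k)$.

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Take the clustering of Theorem~\ref{thm:general}, of cost $Z$, and partition its centers with $\Delta=4\alpha Z/t$. For each part, form the union of its clusters and split this union into connected components. These components are the new clusters. Each is a union of old clusters, and we keep one of their centers. Neither the number of centers nor the overlap increases.

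Let $o(v)$ be the closest center whose old cluster contains $v$. The number of new clusters containing $v$ is at most one more than the number of centers $c$ with $v\in S_c$ that are separated from $o(v)$. For every $c$ with $v\in S_c$ we have $d(c,o(v))\le2d(v,c)$. The expected excess is therefore at most $2\alpha Z/\Delta=t/2$. With high probability, one of $O(\log n)$ trials has excess at most $t$.

Each new membership comes from a distinct old membership, whose center has moved by at most $\Delta$. The new cost is thus at most $Z+(n+t)\Delta=O((n/t)\log k)\cdot Z$.
\end{proof}

\section{Lower Bounds}

Let $X_0,\dots,X_{m-1}$ be sets with union $U$, where $|U|\ge2$. Let $1\le K\le m$ and $M=|U|+m$. In a \emph{yes-instance}, some $K$ of the sets cover $U$. It is NP-hard to distinguish yes-instances from each of the following kinds of instance.
\begin{enumerate}
\item[(N1)] Every cover has more than $c_0K\ln M$ sets, for an absolute constant $c_0\in(0,1]$~\cite{RS,DS}.
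\item[(N2)] Any $K$ sets cover at most $3|U|/4$ elements~\cite{Feige}.
\end{enumerate}

\subsection{The Construction}

Fix positive integers $Q$ and $W$. The graph has a clique of \emph{hubs} $(l,a,j)\in[Q]\times[K]\times\mathbb Z_m$. For every \emph{color} $(l,i)\in[Q]\times\mathbb Z_m$ and every $e\in U$, it has $W$ \emph{clients} of that color representing $e$. They are adjacent exactly to the hubs $(l,a,j)$ with $e\in X_{i+j}$, where indices are taken modulo $m$. Distinct clients of the same color are at distance $1/n$, and all other pairs of distinct vertices are at distance $1$.

Let $k=Qm$ be the number of colors and $H=Kk$ the number of hubs, so that $n=H+k|U|W$. In the assignment version, $C$ contains one client of each color.

\begin{lemma}\label{lem:gadget}
For a yes-instance, $\OPT_1\le2H$. For any instance and any color, if a cluster has at least two vertices and contains $g$ hubs, then the elements represented by its clients of that color are covered by at most $g$ of the sets.
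\end{lemma}

\begin{proof}
Let $X_{j_1},\dots,X_{j_K}$ cover $U$. Give color $(l,i)$ all its clients and the hubs $(l,a,j_a-i)$ for $a\in[K]$. These clusters are connected and partition $V$. With a client as the center of each, they cost at most $H+1$.

For the second claim, every client in the cluster has a neighbor in it, and this neighbor is a hub. For a fixed color, each hub corresponds to at most one set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
\emph{Parts (a) and (b).}
Take $Q=1$ and $W=\lceil M^{6/\delta}\rceil$. Then $H\le M^2$ and $W<n\le2M^2W$. It follows that
\[
\ln n\le(10/\delta)\ln M,\qquad W/(2H)\ge n/(4M^4)>n^{1-\delta}.
\]
Consider an instance of type (N1) and a clustering of cost less than $W$. Every color contains a center, since otherwise each of its clients would pay $1$. As there are $k$ colors, each contains exactly one center. The cluster of that center contains a client of its color for every $e\in U$, since otherwise $W$ clients would pay $1$ each. By Lemma~\ref{lem:gadget}, each cluster has more than $c_0K\ln M$ hubs. So the hubs have more than $c_0H\ln M$ memberships in total. The overlap therefore exceeds $c_0\ln M\ge(c_0\delta/10)\ln n$, and the cost exceeds $c_0H\ln M$.

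For $\gamma\le c_0/10$, a solution to (a) thus costs at least $W$ on (N1)-instances. On yes-instances it costs at most $2Hn^{1-\delta}<W$. This proves (a).

For (b), take $\delta=1/2$. Every clustering of an (N1)-instance costs at least $\min\{W,c_0H\ln M\}=c_0H\ln M$. On yes-instances, a solution to (b) costs at most $40\gamma H\ln M$. It suffices to take $\gamma<c_0/40$.

\emph{Part (c).}
Take $W=\lceil(Km)^{1/\tau}\rceil$, and let $Q$ be the least integer for which $H\ge10n^\tau$. The ratio $H/n^\tau$ is proportional to $Q^{1-\tau}$ and is at most $1$ for $Q=1$. Hence $Q$ is polynomially bounded and $H\le20n^\tau$. Since $W\ge K$, at least half of the vertices are clients.

Consider an instance of type (N2) and a clustering of excess at most $n^\tau\le H/10$. Call a color \emph{bad} if at least a tenth of its clients lie in no cluster whose center has that color. Let $k_0$ be the number of colors without a center; these are all bad. At most $k_0$ colors have two or more centers. The hubs have at most $1.1Kk$ memberships, so at most $11k/12$ clusters contain more than $1.2K$ hubs.

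Consequently, at least $k/12-2k_0$ colors have a single center whose cluster contains at most $1.2K$ hubs. By (N2) and averaging over subfamilies of size $K$, any family of at most $1.2K$ sets covers at most $0.9|U|$ elements. These colors are therefore bad, by Lemma~\ref{lem:gadget} or because the cluster is a singleton. The number of bad colors is at least $\max\{k_0,\ k/12-k_0\}\ge k/24$, so the cost is at least $k|U|W/240\ge n/480$.

On yes-instances, a solution to (c) costs at most $2\gamma Hn^{1-\tau}\le40\gamma n$. It suffices to take $\gamma<1/19200$.
\end{proof}

\section{Conclusion and Open Problems}

Connected $k$-median becomes well approximable when a vertex may lie in $\Theta(\log n)$ clusters. Below this scale the polynomial hardness of the disjoint model remains. Above it, further overlap does not improve the order of the ratio against the best partition.

Two questions remain. First, our bounds for the excess differ by a factor of $O(\log n\log k)$. Is the ratio $O(\log n)$ possible with excess $\varepsilon n$ for fixed $\varepsilon>0$? Second, our lower bounds use dense graphs and polynomially many clusters. It would be interesting to determine the necessary overlap for planar graphs, which arise in districting, and as a function of $k$.

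\appendix
\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

We use the Lagrangian-multiplier-preserving algorithm for node-weighted prize-collecting Steiner tree.

\begin{theorem}[K\"onemann, Sadeghian and Sanit\`a~\cite{KSS}]\label{thm:kss}
For some $\beta=O(\log n)$, there is a polynomial-time algorithm that, given a root $c$, vertex costs $\omega\ge0$ and penalties $\pi\ge0$, returns $T\in\mathcal T_c$ with
\[
\omega(T)+\beta\,\pi(V\setminus T)\le\beta\min_{T'\in\mathcal T_c}\bigl(\omega(T')+\pi(V\setminus T')\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $P_B$ be the convex hull of the $0/1$ membership matrices of the clusterings with overlap at most $b$ and cost at most $B$. We give a polynomial-time procedure that takes a point $x$ and either separates it from $P_B$, or confirms \eqref{lp:cost}--\eqref{lp:cut} and finds the weights $y$.

The constraints of Section~\ref{sec:lp} are valid for $P_B$, and they can be separated by minimum-cut computations. Suppose that $x$ satisfies them. If $x_{c,c}=0$, set $y_{\cdot,c}=0$. For each other $c$, put $\xi_v=x_{v,c}/x_{c,c}$ and $f(\omega,\pi)=\sum_v\bigl(\omega_v\xi_v+\pi_v(1-\xi_v)\bigr)$. Run the ellipsoid method on the system
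\begin{equation}\label{eq:dual}
\omega,\pi\ge0,\qquad \omega(T)+\beta\,\pi(V\setminus T)\ge1+\beta f(\omega,\pi)\quad\text{for all }T\in\mathcal T_c.
\end{equation}
At each nonnegative query, compute $T$ by Theorem~\ref{thm:kss}, and use its constraint as the cut if it is violated. There are two outcomes.

Suppose first that at some query the constraint of the returned set $T$ holds. Then $\eta=\omega(T)/\beta+\pi(V\setminus T)$ exceeds $f(\omega,\pi)$. By Theorem~\ref{thm:kss}, every $T'\in\mathcal T_c$ has $\omega(T')+\pi(V\setminus T')\ge\eta$. So the inequality
\[
\sum_v\bigl(\omega_v\,x'_{v,c}+\pi_v(x'_{c,c}-x'_{v,c})\bigr)\ge\eta\,x'_{c,c}
\]
holds for every membership matrix $x'$, whether or not $c$ is a center in it. It fails for $x$, so we have separated $x$ from $P_B$.

Otherwise, the method finds polynomially many sets whose constraints already make \eqref{eq:dual} infeasible. By Farkas' lemma, there is a probability distribution on these sets with $\Pr[v\in T]\le\beta\xi_v$ and $\Pr[v\notin T]\le1-\xi_v$ for all $v$. We find it by linear programming and multiply it by $x_{c,c}$ to obtain $y_{\cdot,c}$.

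Now run the ellipsoid method for the $0/1$ polytope $P_B$ with this procedure as its oracle~\cite[Chapter~6]{GLS}, stopping as soon as weights have been found for all $c$. No point of $P_B$ can be separated. Hence, if $P_B\ne\emptyset$, we obtain $x$ and $y$ in polynomial time.

Finally, let $d_{\min}$ be the least positive distance, and try $B=d_{\min},2d_{\min},4d_{\min},\dots$ until the method succeeds. Since $k<n$, we have $\OPT_b\ge d_{\min}$. The first success therefore has $B\le2\OPT_b$, and it occurs after polynomially many trials.
\end{proof}

\end{document}
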